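\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\col}[1]{\langle #1\rangle}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\prf}{\noindent{\bf Proof.} }

\begin{document}
\title{LDU factorization without denominators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LDU factorization without denominators}
\institute{}
\maketitle

\begin{abstract}
LDU factorization writes a matrix over a commutative domain $R$ as a product of two triangular matrices over $R$ and a weighted truncated permutation matrix $D$ over the field of quotients. The factorization is not unique. We ask how small the common denominator of $D$ can be made, and when it can be removed. The answer depends on the positions of the nonzero entries of $D$, which are determined by the matrix. If they avoid the permutation pattern $45312$ and $R$ is a principal ideal domain, the possible denominators are found from a linear system. Over the integers the least one is then computed in polynomial time. If instead we forbid any single pattern that is not contained in $45312$, the question encodes the solvability of an arbitrary polynomial system modulo any nonzero nonunit of $R$. Over the integers it is then NP-complete to decide whether the denominators can be removed. For arbitrary matrices over a fixed finitely generated domain, this question is decidable exactly when the Krull dimension is at most one.
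\end{abstract}

\section*{Introduction}

Every square matrix over a field is a product $LEU$ of a lower triangular matrix, a truncated permutation matrix and an upper triangular matrix \cite{LEU}. The middle factor is unique and is known as the rank profile matrix \cite{DPS}. Malaschonok \cite{M13,LDU} carried this factorization over to commutative domains. The triangular factors stay in the domain, and $E$ is replaced by a matrix $D$ whose nonzero entries are reciprocals of products of minors, as in the elimination of Bareiss \cite{Bareiss}.

These denominators are often larger than necessary. Middeke, Jeffrey and Koutschan \cite{MJK} showed how to predict and cancel common factors in a fraction-free factorization that has already been computed. For a nonsingular matrix with diagonal $E$ nothing more can be done, because the factors are unique up to scaling. For other $E$ there is more freedom. It is stressed in \cite{LDU} that the lower right block can be eliminated in two ways, by rows or by columns. The two ways can also be mixed, and a mixture may need no denominator when each of them needs one (see the Example).

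We therefore ask for the least denominator over all factorizations. We have not found this question in the literature. We give a linear criterion, determine exactly for which $E$ it is valid, and classify the complexity of the problem over $\ZZ$ for every class of matrices defined by one forbidden pattern in $E$. In both cases the dividing line is the permutation $45312$.

\section{Initial statement of the problem}

Throughout, $R$ is a commutative domain, $F$ is its field of quotients, and $A\in R^{n\times n}$ has arbitrary rank. By an \emph{LDU factorization} we mean an equality
$$A=LDU,$$
where $L,U\in R^{n\times n}$ are lower and upper triangular with nonzero diagonal entries, and $D\in F^{n\times n}$ has at most one nonzero entry in each row and column. Unlike \cite{LDU}, we do not prescribe the values of these entries and put no condition on $L^{-1}$ and $U^{-1}$.

Replacing the nonzero entries of $D$ by ones gives the \emph{rank profile matrix} $E$. It depends only on $A$, since corresponding leading submatrices of $A$ and $E$ have the same rank.

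\begin{definition}
A nonzero $q\in R$ is a {\bf denominator} of $A$ if $qD\in R^{n\times n}$ for some LDU factorization of $A$. An LDU factorization with $D=E$ is an {\bf LEU factorization}. If one exists, $A$ is {\bf factorable} over $R$.
\end{definition}

Weights that lie in $R$ can be moved into $L$. Hence $q$ is a denominator of $A$ if and only if $qA$ is factorable. Every matrix has a denominator, because it is factorable over $F$. The problem is to find the denominators of $A$, and in particular to decide whether $1$ is among them.

\section{Preliminary information}

We write $e_i$ for a unit column and $\col X$ for the $R$-module generated by the columns of a matrix $X$.

\subsection{Pivots and patterns}

The positions $p=(i_p,j_p)$ of the ones of $E$ are the \emph{pivots}. We order them from lower left to upper right:
$$p'\preceq p\quad\Longleftrightarrow\quad i_{p'}\ge i_p\ \text{ and }\ j_{p'}\le j_p .$$
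A permutation $\sigma$ is identified with the matrix that has ones at the positions $(i,\sigma(i))$. We say that $E$ \emph{contains} $\sigma$ if this matrix is a submatrix of $E$. Otherwise $E$ \emph{avoids} $\sigma$. We use the direct and skew sums
$$X\oplus Y=\mat{X&0\\0&Y},\qquad X\ominus Y=\mat{0&X\\Y&0}.$$
Since $45312=12\ominus1\ominus12$, we have the following property.

\begin{property}\label{chain}
$E$ avoids $45312$ if and only if, for every pivot $p$, at least one of the sets $\{p':p'\preceq p\}$ and $\{p':p'\succeq p\}$ is a chain.
\end{property}

\subsection{Admissible columns and rows}

\begin{definition}
For a pivot $p$, the module $\cL_p$ consists of the columns in $R^n$ that vanish above row $i_p$ and are $F$-linear combinations of the first $j_p$ columns of $A$. The module $\cU_p$ consists of the rows in $R^{1\times n}$ that vanish to the left of column $j_p$ and are $F$-linear combinations of the first $i_p$ rows of $A$. The module $\cN(A)\subseteq R^{n\times n}$ is generated by all products $vw$ with $v\in\cL_p$, $w\in\cU_p$ and $p$ a pivot.
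\end{definition}

These modules do not change when $A$ is multiplied by a nonzero scalar. Given $A=LEU$ over $R$ or over $F$, let $\ell_p$ be column $i_p$ of $L$ and let $u_p$ be row $j_p$ of $U$. Then $A=\sum_p\ell_pu_p$. Let $\delta$ be the minor of $A$ on the pivot rows and columns.

\begin{lemma}\label{basic}
{\rm(a)} $\cL_p$ is the set of vectors over $R$ in the $F$-span of the $\ell_{p'}$ with $p'\preceq p$. Likewise $\cU_p$ is the set of vectors over $R$ in the $F$-span of the $u_{p'}$ with $p'\succeq p$.

{\rm(b)} $\delta=\pm\prod_p(\ell_p)_{i_p}(u_p)_{j_p}\ne0$.

{\rm(c)} $A$ is factorable if and only if there are vectors $v_p\in\cL_p$, one for each pivot, whose $R$-span contains $\col A$. Such vectors are the columns $\ell_p$ of an LEU factorization.
\end{lemma}

\prf
(a) The first $j$ columns of $A$ have the same $F$-span as the $\ell_p$ with $j_p\le j$. The first nonzero entries of the $\ell_p$ lie in the distinct rows $i_p$. So a combination of them vanishes above row $i$ exactly when it involves only pivots with $i_p\ge i$. The statement for rows follows by transposition.

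(b) If $I$ and $J$ are the sets of pivot rows and columns, then $A[I,J]=L[I,I]\,E[I,J]\,U[J,J]$.

(c) If $A$ is factorable, take $v_p=\ell_p$. Conversely, the number of the $v_p$ is the rank of $A$, so they are independent. Those with $j_p\le j$ lie in the $F$-span of the first $j$ columns of $A$, and by counting they form a basis of it. Hence $A=\sum_pv_pw_p$, where $w_p\in R^{1\times n}$ vanishes to the left of column $j_p$. Make $v_p$ column $i_p$ of $L$ and $w_p$ row $j_p$ of $U$, and take the other columns of $L$ and rows of $U$ from the identity matrix. Then $A=LEU$. The computation in (b) and $\delta\ne0$ show that the diagonal entries are nonzero. \qed

\smallskip
By (a), over any domain,
\begin{equation}\label{nec}
q\ \text{is a denominator of}\ A\quad\Longrightarrow\quad qA\in\cN(A).
\end{equation}

\subsection{Block matrices}

Suppose that the coordinates of $R^n$ are divided into consecutive blocks, and let $\Lambda\subseteq R^n$ be a submodule. Take the vectors of $\Lambda$ that vanish in all blocks before block $a$. Their components in block $a$ form a module $\Lambda_a$, the $a$-th \emph{piece} of $\Lambda$.

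\begin{lemma}\label{skew}
Let $A$ have nonsingular blocks $B_1,\dots,B_k$ on its block antidiagonal, listed from top to bottom, and zero blocks above it. Let $E_a$ be the rank profile matrix of $B_a$. Then $E=E_1\ominus\dots\ominus E_k$, and the following hold.

{\rm(a)} $A$ is factorable if and only if there are LEU factorizations $B_a=L_aE_aU_a$ and a submodule $\Lambda\supseteq\col A$ of $R^n$ with $\Lambda_a=\col{L_a}$ for all $a$.

{\rm(b)} If $k=2$ and $C$ is the lower right block, $A$ is factorable if and only if there are LEU factorizations $B_a=L_aE_aU_a$ and matrices $X,Y$ over $R$ with
\begin{equation}\label{corner}
C=XU_1+L_2Y .
\end{equation}
\end{lemma}

\prf
Given the data in (a), lift each column of each $L_a$ to a vector of $\Lambda$ that vanishes before block $a$. The lifts form a lower triangular matrix $L$ with $\col L=\Lambda$. Then $L^{-1}A$ has entries in $R$ and the same block shape as $A$, with antidiagonal blocks $E_aU_a$. So it equals $(E_1\ominus\dots\ominus E_k)U$ with $U$ upper triangular over $R$.

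Over $F$ such data always exist, with $\Lambda=F^n$. This gives the formula for $E$. Conversely, if $A=LEU$ over $R$, the antidiagonal blocks of this product are LEU factorizations of the $B_a$, and we take $\Lambda=\col L$.

Part (b) follows from the identity
$$\mat{L_1&0\\XE_1^T&L_2}\mat{0&E_1\\E_2&0}\mat{U_2&E_2^TY\\0&U_1}=\mat{0&L_1E_1U_1\\L_2E_2U_2&XU_1+L_2Y}.\quad\qed$$

\begin{lemma}\label{rigid}
Let $B=\mat{B_0&0\\K&B'}$ with $B_0$ and $B'$ nonsingular. Its rank profile matrix is the direct sum $E_0\oplus E'$ of those of $B_0$ and $B'$.

{\rm(a)} If $K=0$, the LEU factorizations of $B$ are the direct sums of those of $B_0$ and $B'$.

{\rm(b)} Let $B_0=tI$, and let every column of $K$ contain an entry $1$. Up to scaling by units, the LEU factorizations of $B$ are
$$B=\mat{tI&0\\K&L'}(I\oplus E')(I\oplus U'),$$
where $B'=L'E'U'$ runs through the LEU factorizations of $B'$.
\end{lemma}

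\prf
The equation $B=L(E_0\oplus E')U$ is equivalent to
$$L_{11}E_0U_{11}=B_0,\quad U_{12}=0,\quad L_{21}E_0U_{11}=K,\quad L_{22}E'U_{22}=B'.$$
This system is solvable over $F$, which identifies the rank profile matrix. Part (a) is immediate. In (b), the equation $L_{11}U_{11}=tI$ makes both factors diagonal. Then $L_{21}U_{11}=K$ shows that each diagonal entry of $U_{11}$ divides $1$. \qed

\smallskip
Let $\bf 1$ denote a row of ones. For $t\neq0$ put
$$\Delta_j=\mat{tI_j&0\\{\bf 1}&1}.$$
Lemma \ref{rigid}(b) and transposition give the following property.

\begin{property}\label{delta}
The matrices $\Delta_j$ and $\Delta_j^T$ are factorable, with $E=I$. In every LEU factorization of $\Delta_j$ we have $\col L=(tR)^j\oplus R$. In every LEU factorization of $\Delta_j^T$ the matrix $L$ is invertible over $R$, so the rows of $U$ generate $(tR)^j\oplus R$.
\end{property}

\section{Statement of the results}

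\begin{theorem}\label{linear}
Let $R$ be a principal ideal domain and $E$ a truncated permutation matrix.

{\rm(a)} If $E$ avoids $45312$, then for every $A$ with rank profile matrix $E$, the denominators of $A$ are exactly the nonzero $q\in R$ with $qA\in\cN(A)$.

{\rm(b)} If $E$ contains $45312$ and $R$ is not a field, there is a matrix $A$ with rank profile matrix $E$ that lies in $\cN(A)$ and is not factorable.
\end{theorem}

We say that $A$ \emph{avoids} $\sigma$ if its rank profile matrix does. Polynomials below are given by straight-line programs, for example by their lists of terms.

\begin{theorem}\label{universal}
Let $R$ be a commutative domain, $t\in R$ a nonzero nonunit, and $\sigma$ a permutation not contained in $45312$. From a finite system $\Sigma$ of polynomial equations with coefficients in $R$ one can construct, in polynomially many ring operations, a nonsingular matrix $A$ that avoids $\sigma$ and satisfies
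$$A\ \text{is factorable over}\ R\quad\Longleftrightarrow\quad\Sigma\ \text{has a solution in}\ R/tR .$$
For the same $A$, the equivalence holds over every domain containing $R$ in which $t$ is a nonunit.
\end{theorem}

\begin{theorem}\label{integers}
Fix a permutation $\sigma$ and consider the integer matrices that avoid $\sigma$.

{\rm(a)} If $\sigma$ is contained in $45312$, the least positive denominator and a factorization that attains it can be computed in polynomial time.

{\rm(b)} Otherwise it is NP-complete to decide factorability, even for nonsingular matrices. Moreover, for each fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish factorable matrices from those whose least positive denominator is at least $2^{b^{1-\varepsilon}}$, where $b$ is the bit size of the input.

With no forbidden pattern, factorability over $\ZZ$ is also NP-complete.
\end{theorem}

\begin{theorem}\label{decidable}
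Let $R$ be a fixed commutative domain that is finitely generated as a ring. Factorability over $R$ is decidable if and only if $R$ has Krull dimension at most one. In dimension at least two, for example over $\ZZ[x]$ or $\mathbb F_2[x,y]$, it is undecidable already for nonsingular matrices that avoid any given $\sigma$ not contained in $45312$.
\end{theorem}

\section{Design of the factorization with the least denominator}

Let $R$ be a principal ideal domain and let $E$ avoid $45312$. Let $P_-$ be the set of pivots $p$ for which $\{p':p'\preceq p\}$ is a chain, and let $P_+$ be the set of the other pivots. Then $P_-$ is closed downwards and $P_+$ is closed upwards. By Property \ref{chain}, the set $\{p':p'\succeq p\}$ is a chain for every $p\in P_+$.

For $p\in P_-$ choose $c_p\in\cL_p$ whose coordinate $i_p$ generates the ideal formed by the coordinates $i_p$ of all vectors of $\cL_p$. For $p\in P_+$ choose $r_p\in\cU_p$ in the same way, using coordinate $j_p$.

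Let $p\in P_-$. By Lemma \ref{basic}(a), the vectors of $\cL_p$ with zero coordinate $i_p$ form the module $\cL_{p^*}$, where $p^*$ is the predecessor of $p$ in its chain. If there is no predecessor, they form the zero module. By induction, the $c_{p'}$ with $p'\preceq p$ generate $\cL_p$. Also $\cU_p\subseteq\cU_{p'}$ for $p'\preceq p$. Hence every product $vw$ with $v\in\cL_p$ and $w\in\cU_p$ lies in $\sum_{p'\preceq p}c_{p'}\cU_{p'}$. The transposed argument applies to $P_+$, and we obtain
\begin{equation}\label{N}
\cN(A)=\sum_{p\in P_-}c_p\,\cU_p+\sum_{p\in P_+}\cL_p\,r_p .
\end{equation}
So if $qA\in\cN(A)$, then $qA$ is a sum of a single product $v_pw_p$ for each pivot, with $v_p\in\cL_p$ and $w_p\in\cU_p$. By Lemma \ref{basic}(c), $qA$ is factorable. Together with (\ref{nec}), this proves Theorem \ref{linear}(a).

\subsection{Algorithm}

The input is a matrix $A$ that avoids $45312$.

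\smallskip\noindent
{\bf(1)} Compute $E$, the sets $P_-$ and $P_+$, and bases of all $\cL_p$ and $\cU_p$.

\noindent
{\bf(2)} Compute the vectors $c_p$ and $r_p$ by extended gcd.

\noindent
{\bf(3)} Find a generator $q$ of the ideal $\{q\in R:qA\in\cN(A)\}$, and solve the linear system
$$qA=\sum_{p\in P_-}c_pw_p+\sum_{p\in P_+}v_pr_p,\qquad w_p\in\cU_p,\quad v_p\in\cL_p .$$

\noindent
{\bf(4)} Assemble $L$ and $U$ as in Lemma \ref{basic}(c). Return $L$, $D=q^{-1}E$ and $U$.

\smallskip
The element $q$ divides every denominator of $A$. Over $\ZZ$, the modules in (1) are integer kernels of matrices computed from $A$, and the system in (3) has $n^2$ equations and at most $n^2$ unknowns. All steps take polynomial time by the Hermite and Smith form algorithms of \cite{KB}. If $\sigma$ is contained in $45312$, a matrix that avoids $\sigma$ also avoids $45312$. This proves Theorem \ref{integers}(a).

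\subsection{The pattern cannot be allowed}

\begin{lemma}\label{delete}
Let $A$ be factorable, and let $p$ be a pivot at which $A$ has entry $1$, all other entries of its row and column being zero. Deleting this row and column leaves a factorable matrix $A'$.
\end{lemma}

\prf
Comparing ranks of leading submatrices shows that the pivots of $A'$ are the other pivots of $A$. Column $j_p$ of $A=LEU$ gives $e_{i_p}=\sum\alpha_{p'}\ell_{p'}$ with $\alpha_{p'}\in R$. Since $e_{i_p}\in\cL_p$, only pivots $p'\preceq p$ occur. Coordinate $i_p$ then shows that $\alpha_p$ is a unit. So $\ell_p$ lies in the $R$-span of $e_{i_p}$ and the other $\ell_{p'}$. After coordinate $i_p$ is deleted, the $\ell_{p'}$ with $p'\ne p$ satisfy Lemma \ref{basic}(c) for $A'$. \qed

\smallskip\noindent
{\bf Proof of Theorem \ref{linear}(b).} Take a nonzero nonunit $t$ and put
$$A_0=\mat{0&0&0&t&1\\0&0&0&0&1\\0&0&1&0&0\\t&0&0&1&0\\1&1&0&0&0},\qquad
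A_1=\mat{0&0&t&1\\0&0&0&1\\t&0&1&0\\1&1&0&0}.$$
By Lemma \ref{skew}, their rank profile matrices are $45312$ and $3412$. With $v=(0,0,0,t,1)^T$ we have
$$A_0=e_1v^T+e_2e_5^T+(e_3e_3^T+e_4e_4^T)+ve_1^T+e_5e_2^T .$$
The five summands are made of admissible columns and rows for the pivots $(1,4)$, $(2,5)$, $(3,3)$, $(4,1)$, $(5,2)$, in this order. So $A_0\in\cN(A_0)$.

For $A_1$ we have
$$\cU_{(1,3)}=R(0,0,t,1),\quad \cU_{(2,4)}=Re_4^T,\quad \cL_{(3,1)}=R(0,0,t,1)^T,\quad \cL_{(4,2)}=Re_4 .$$
So the entry $(3,3)$ of every matrix in $\cN(A_1)$ is divisible by $t$. By (\ref{nec}), $A_1$ is not factorable.

Now obtain $A$ from $E$ by replacing one submatrix equal to $45312$ by $A_0$. Its rank profile matrix is $E$. Admissible columns and rows of $A_0$, padded with zeros, are admissible for $A$, and so are $e_{i_p}$ and $e_{j_p}^T$ at each remaining pivot $p$. Thus $A\in\cN(A)$.

Suppose that $A$ is factorable. By Lemma \ref{basic}(c), its zero rows and columns may be deleted. By Lemma \ref{delete}, we may delete the pivots outside $A_0$ and then the middle pivot of $A_0$. This makes $A_1$ factorable, a contradiction. \qed

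\section{Design of matrices that encode equations}

We prove Theorem \ref{universal} by two constructions with different rank profiles. All congruences in this section are modulo $t$.

\subsection{Equations as conditions on plane vectors}

The first step is a form of von Staudt's encoding of arithmetic by incidences, which also underlies Mn\"ev's universality theorem \cite{Mnev}. After introducing new variables, we may assume that each equation of $\Sigma$ is $x=c$ with $c\in R$, or $x=y+z$, or $x=yz$, where $x,y,z$ are distinct variables.

Let $m$ be two plus twice the number of variables. Name the standard basis of $R^{1\times m}$ as follows: first $f_1,f_2$, and then $g_x,h_x$ for each variable $x$. Form the following triples of rows.
$$\begin{array}{l|l|l|l}
 &\ \lambda&\ \mu&\ \nu\\ \hline
\text{each variable }x\ &\ f_1&\ g_x&\ f_2\\
 &\ f_2&\ h_x&\ f_1\\
 &\ f_1+f_2&\ g_x+h_x&\ f_2\\ \hline
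x=c&\ f_2&\ g_x-cf_1&\ f_1\\
x=y+z&\ f_2&\ g_x-g_y-g_z\ &\ f_1\\
x=yz&\ f_1+h_y\ &\ g_z+h_x&\ f_2
\end{array}$$
Number them $(\lambda_a,\mu_a,\nu_a)$, $a=1,\dots,k$. A matrix $Z\in R^{m\times2}$ is a \emph{plane solution} if its first two rows form $I_2$ and there are $s_1,\dots,s_k\in R$ with
\begin{equation}\label{plane}
\mu_aZ\equiv s_a\lambda_aZ\qquad(a=1,\dots,k).
\end{equation}

\begin{lemma}\label{staudt}
{\rm(a)} A plane solution exists if and only if $\Sigma$ is solvable in $R/tR$.

{\rm(b)} For a plane solution $Z$, the matrix with rows $\lambda_aZ$, $\nu_aZ$ is invertible modulo $t$.

{\rm(c)} The rows $\lambda_a,\mu_a,\nu_a$ are the first three rows of a matrix $G_a\in GL_m(R)$, and $G_a^{\pm1}$ are computed without division.
\end{lemma}

\prf
The three conditions for a variable say that $g_xZ\equiv(\bar x,0)$ and $h_xZ\equiv(0,\bar x)$ for some $\bar x\in R$. The other conditions then say $\bar x\equiv c$, $\bar x\equiv\bar y+\bar z$ and $(\bar z,\bar x)\equiv s(1,\bar y)$, respectively. The last one is solvable for $s$ exactly when $\bar x\equiv\bar y\bar z$. This proves (a), and (b) is read from the table.

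For (c), let $e$ be the first term of $\mu_a$ in the table. It does not occur in $\lambda_a$ or $\nu_a$. Append to the triple all basis rows except $f_1,f_2,e$. The result is obtained from a permutation matrix by a bounded number of row additions. \qed

\subsection{The first construction}

Put
$$\Gamma=\mat{0&0&t\\t&0&0\\1&1&0},\qquad M_s=\{w\in R^3: w_2\equiv sw_1\}\quad(s\in R).$$
The rank profile matrix of $\Gamma$ is $312$.

\begin{lemma}\label{gadget}
In every LEU factorization of $\Gamma$, the module $\col L$ is contained in some $M_s$. Every $M_s$ equals $\col L$ for some LEU factorization of $\Gamma$.
\end{lemma}

\prf
The antidiagonal blocks of $\Gamma$ are $(t)$ and $\Delta_1$. By Property \ref{delta}, the last two columns of $L$ generate $0\oplus tR\oplus R$. Put $\alpha=L_{11}$ and $\beta=U_{33}$, so that $\alpha\beta=t$. The entry $(2,3)$ of $\Gamma=LEU$ gives $t\mid L_{21}\beta$. Hence $L_{21}=s\alpha$ for some $s\in R$, and $\col L\subseteq M_s$. Conversely,
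$$\Gamma=\mat{1&0&0\\s&t&0\\0&1&1}\mat{0&0&1\\1&0&0\\0&1&0}\mat{1&0&-s\\0&1&s\\0&0&t},$$
and the columns of the left factor generate $M_s$. \qed

\smallskip
Consider the $3k\times m$ matrix with rows $\lambda_1,\mu_1,{\bf1},\dots,\lambda_k,\mu_k,{\bf1}$. Write it as $(V\mid K)$, where $V$ has two columns. With $k$ copies of $\Gamma$, define
$$B=\mat{tI_{m-2}&0\\K&\Gamma\oplus\dots\oplus\Gamma},\qquad C=\mat{0&0\\V&0},\qquad A^{(1)}=\mat{0&\Delta_2^T\\B&C}.$$
Here $C$ has three columns, and its rows are divided like those of $B$. By Lemmas \ref{skew} and \ref{rigid}, the rank profile matrix of $A^{(1)}$ is
$$\pi_1=123\ominus(I_{m-2}\oplus312\oplus\dots\oplus312).$$

\begin{lemma}\label{first}
$A^{(1)}$ is factorable if and only if a plane solution exists.
\end{lemma}

\prf
We apply Lemma \ref{skew}(b). By Property \ref{delta}, the matrices $XU_1$ in (\ref{corner}) are exactly those whose first two columns are divisible by $t$. So $A^{(1)}$ is factorable if and only if, for some LEU factorization $B=L_2E_2U_2$, the first two columns of $C$ lie in $\col{L_2}$ modulo $t$.

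Every column of $K$ contains a $1$. By Lemma \ref{rigid} we may therefore take
$$L_2=\mat{tI&0\\K&L^{(1)}\oplus\dots\oplus L^{(k)}},$$
where the $L^{(a)}$ are arbitrary left factors of $\Gamma$. The top block vanishes modulo $t$, and $M_s\supseteq tR^3$. By Lemma \ref{gadget}, the condition becomes
$$\col V\subseteq\col K+(M_{s_1}\oplus\dots\oplus M_{s_k})\qquad\text{for some } s_1,\dots,s_k .$$
Equivalently, both columns of $V+KZ'$ lie in $M_{s_1}\oplus\dots\oplus M_{s_k}$ for some $Z'\in R^{(m-2)\times2}$. This is (\ref{plane}) for the matrix $Z$ formed by $I_2$ above $Z'$. \qed

\subsection{The second construction}

A submodule of $R^N$ has \emph{type} $S\subseteq\{1,\dots,N\}$ if, for blocks of size one, its $i$-th piece is $R$ for $i\in S$ and $tR$ for $i\notin S$. Such a module is generated by the columns of a lower triangular matrix with determinant $t^{N-|S|}$. We use repeatedly that an inclusion $\col X\subseteq\col Y$ is an equality when $\det X$ and $\det Y$ are nonzero and agree up to a unit.

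Take $G_1,\dots,G_k$ from Lemma \ref{staudt} and put $G_0=I_m$. Let $S_0=\{1,2\}$ and $S_a=\{1,3\}$ for $a\ge1$. Divide the $N=(k+1)m$ coordinates into blocks of size $m$, numbered $0,\dots,k$. Let $S$ be the set that consists of the positions $S_a$ in block $a$, for all $a$. Define
$$J(w_0,\dots,w_k)=(0,w_0,\dots,w_{k-1}),\qquad G=G_0\oplus\dots\oplus G_k,$$
$$T=G(tI-J)G^{-1}.$$
The matrix $T$ is lower triangular, and all its diagonal entries are $t$. The next lemma uses the classical link between factorizations of $tI-J$ and invariant subspaces of $J$ \cite{GLR}.

\begin{lemma}\label{shift}
A submodule of $R^N$ of type $S$ containing $\col T$ exists if and only if a plane solution exists.
\end{lemma}

\prf
Write the submodule as $G\Lambda$. The requirement is that $\Lambda\supseteq\col{tI-J}$ and that $G_a\Lambda_a$ has type $S_a$ for each $a$.

Suppose that $\Lambda$ is given. Each piece $\Lambda_a$ contains $tR^m$. For $w\in\Lambda$ we have $Jw=tw-(tI-J)w\in\Lambda$. Hence $\Lambda_0\subseteq\Lambda_1\subseteq\dots\subseteq\Lambda_k$. Each of these modules has a basis with determinant $t^{m-2}$ up to a unit, so they coincide.

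Since $\Lambda_0$ has type $\{1,2\}$, it contains the columns of some $Z\in R^{m\times2}$ with top block $I_2$. Comparing determinants again gives $\Lambda_0=\col Z+tR^m$. Thus $\col{G_aZ}+tR^m$ has type $\{1,3\}$ for $a\ge1$. Its first piece is $R$, so $\lambda_aZ\xi\equiv1$ for some $\xi\in R^2$. Its second piece is $tR$, so $\lambda_aZ\eta\equiv0$ implies $\mu_aZ\eta\equiv0$. Apply this to $\eta-(\lambda_aZ\eta)\xi$ with arbitrary $\eta\in R^2$. We get (\ref{plane}) with $s_a=\mu_aZ\xi$.

Conversely, let $Z$ be a plane solution. Then $R^m=\col Z\oplus Q$, where $Q$ is generated by $e_3,\dots,e_m$. The operator $tI-J$ preserves both $\col Z^{k+1}$ and $Q^{k+1}$. So the module
$$\Lambda=\col Z^{k+1}\oplus(tI-J)\,Q^{k+1}$$
contains $\col{tI-J}$. All its pieces equal $\col Z\oplus tQ=\col Z+tR^m$, which has type $\{1,2\}$.

For $a\ge1$, the module $G_a\Lambda_a$ consists of all vectors congruent to some $G_aZ\eta$. By Lemma \ref{staudt}(b), the first and third coordinates of such a vector take arbitrary values modulo $t$ and determine $\eta$ modulo $t$. By (\ref{plane}), the second coordinate is congruent to a multiple of the first. So $G_a\Lambda_a$ has type $\{1,3\}$. \qed

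\smallskip
It remains to express the type by a factorization. Let $\widehat T$ be the matrix with $2\times2$ blocks $\mathrm{diag}(T_{ij},0)$ for $i\neq j$ and $\mathrm{diag}(t,1)$ for $i=j$. Put $H=\mat{1&1\\0&1}$.

For $i\in S$, multiply block row $i$ of $\widehat T$ on the left by $H$. For $i\notin S$, multiply block column $i$ on the right by $H^T$. The diagonal blocks become $\Delta_1^T$ for $i\in S$ and $\Delta_1$ for $i\notin S$. Reverse the order of the block columns and call the result $A^{(2)}$. By Lemma \ref{skew}, its rank profile matrix is
$$\pi_2=12\ominus12\ominus\dots\ominus12 .$$

\begin{lemma}\label{second}
$A^{(2)}$ is factorable if and only if a plane solution exists.
\end{lemma}

\prf
By Lemma \ref{skew}(a) and Property \ref{delta}, $A^{(2)}$ is factorable if and only if $\col{A^{(2)}}$ is contained in a submodule of $R^{2N}$ with pieces $R^2$ for $i\in S$ and $tR\oplus R$ for $i\notin S$.

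The column operations do not change the column module. The row operations are invertible and preserve the prescribed pieces. So we may replace $A^{(2)}$ by $\widehat T$. After separating odd and even coordinates, the submodules containing $\col{\widehat T}$ are the modules $\Lambda\oplus R^N$ with $\Lambda\supseteq\col T$. Such a module has the prescribed pieces exactly when $\Lambda$ has type $S$. Now apply Lemma \ref{shift}. \qed

\subsection{Proof of Theorem \ref{universal}}

By Lemmas \ref{staudt}, \ref{first} and \ref{second}, both $A^{(1)}$ and $A^{(2)}$ satisfy the required equivalence. They are nonsingular and are constructed in polynomially many ring operations. They do not change when $R$ is enlarged, so the same lemmas apply over a larger domain. It remains to show that a permutation $\sigma$ contained in both $\pi_1$ and $\pi_2$ is contained in $45312$.

First, $\pi_1$ avoids $4321$ and $4231$. In either pattern, each of the last three entries has a larger entry before it. So these entries cannot lie in the initial summand $123$, and they would form $321$ or $231$ in $I_{m-2}\oplus312\oplus\dots\oplus312$. Neither $321$ nor $231$ is a direct sum, so it would have to lie in one summand $312$, which is impossible.

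Since $\sigma$ is contained in $\pi_2$, it is a skew sum of copies of $1$ and $12$. It avoids $4321$, so there are at most three summands. If there are three, the middle one is $1$, because $4231=1\ominus12\ominus1$. Hence $\sigma$ is contained in $12\ominus1\ominus12=45312$. \qed

\section{Complexity and decidability}

The upper bounds rest on one auxiliary statement.

\begin{lemma}\label{reduce}
Let $\mathcal D$ contain an associate of every divisor of $\delta$. For each $d\in\mathcal D$ fix a system of representatives of $R/dR$. If $A$ is factorable, the vectors $v_p$ of Lemma \ref{basic}(c) can be chosen so that $d_p=(v_p)_{i_p}$ lies in $\mathcal D$ and, for all $p'\prec p$, the coordinate $(v_p)_{i_{p'}}$ is one of the representatives of $R/d_{p'}R$. These coordinates determine $v_p$ in the $F$-span of $\cL_p$.
\end{lemma}

\prf
By Lemma \ref{basic}(b), $d_p$ divides $\delta$. So we can scale $v_p$ by a unit to get $d_p\in\mathcal D$. Then subtract from $v_p$ suitable multiples of the $v_{p'}$ with $p'\prec p$, in order of increasing $i_{p'}$. This keeps $v_p$ in $\cL_p$ and preserves $d_p$ and the span of the family. By Lemma \ref{basic}(a), the $F$-span of $\cL_p$ has a basis that is triangular on the coordinates $i_{p'}$, $p'\preceq p$. This gives the last statement. \qed

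\smallskip\noindent
{\bf Proof of Theorem \ref{integers}.} Part (a) was proved in Section 4. Over $\ZZ$, the coordinates in Lemma \ref{reduce} can be bounded by $|\delta|$. The rational span of $\cL_p$ has a basis of polynomial bit size, so by Cramer's rule the $v_p$ have polynomial bit size. The condition of Lemma \ref{basic}(c) is checked in polynomial time. Thus factorability is in NP for all integer matrices.

Let $\sigma$ not be contained in $45312$. From a 3-CNF formula of size $s$ form the system $\Sigma$ with an equation $x^2=x$ for each variable and an equation $\prod(1-l)=0$ for each clause. Here $l$ runs through the literals of the clause, written as $x$ or $1-x$. If the formula is satisfiable, $\Sigma$ has an integer solution. Otherwise it has no solution in any field. Theorem \ref{universal} with $t=2$ now gives NP-hardness, since the entries of the constructed matrix are bounded.

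For the gap, let $t$ be the product of the first $h\ge2$ primes. In the satisfiable case $A$ is factorable. In the unsatisfiable case let $q$ be a denominator of $A$. If a prime $\rho\mid t$ did not divide $q$, then $A$ would be factorable over the localization $\ZZ_{(\rho)}$. By Theorem \ref{universal}, $\Sigma$ would be solvable in $\ZZ_{(\rho)}/t\ZZ_{(\rho)}=\mathbb F_\rho$, which is false. So $t\mid q$ and $|q|\ge2^h$.

The bit size of $A$ is $b\le s^{c}h\log h$ for an absolute constant $c$. Take $h=s^{d}$ with a fixed integer $d>(c+1)/\varepsilon$. Then $h\ge b^{1-\varepsilon}$ for all large $s$. \qed

\smallskip\noindent
{\bf Proof of Theorem \ref{decidable}.} We use the theorem of Koymans and Pagano \cite[Theorem 1.1]{KP}: over every infinite finitely generated commutative ring, the solvability of polynomial equations is undecidable.

Let $\dim R\ge2$. Choose a nonzero prime ideal $\mathfrak p$ that is not maximal, and a nonzero $t\in\mathfrak p$. The domain $R/\mathfrak p$ is not a field, so it is infinite, and hence so is $R/tR$. Theorem \ref{universal} gives undecidability.

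If $\dim R=0$, then $R$ is a field and every matrix is factorable.

Let $\dim R=1$. We use three standard facts. Membership, products and quotients of ideals of $R$ are computable by Gr\"obner bases over $\ZZ$. Every proper quotient of $R$ is finite. Finally, $\mathrm{Pic}\,R$ is finite. Indeed, the normalization $\widetilde R$ is a ring of $S$-integers of a global field and is finite over $R$, and its conductor $\mathfrak f\neq0$ gives an exact sequence $(\widetilde R/\mathfrak f)^*\to\mathrm{Pic}\,R\to\mathrm{Pic}\,\widetilde R$ (compare \cite[Chapter I, \S12]{Neukirch}).

Fix ideals $\mathfrak c_1=R,\mathfrak c_2,\dots,\mathfrak c_l$ that represent the distinct classes of $\mathrm{Pic}\,R$. Given $A$, list the finitely many ideals $\mathfrak a$ that contain $\delta$. Such an ideal is invertible if and only if $\mathfrak a\,(\delta R:\mathfrak a)=\delta R$. For each invertible one, search for nonzero $\alpha,\beta\in R$ and an index $i$ with $\alpha\mathfrak a=\beta\mathfrak c_i$. The search terminates, and $\mathfrak a$ is principal exactly when $i=1$, with generator $\beta/\alpha$.

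This yields a finite set $\mathcal D$ for Lemma \ref{reduce}. That lemma leaves finitely many candidates for the family $(v_p)$. Each is tested against Lemma \ref{basic}(c) by linear algebra over $F$ and divisibility tests in $R$. \qed

\begin{corollary}
Let $\mathbb K$ be a computable field over which the solvability of polynomial systems is undecidable. For the matrices over $\mathbb K[x]$ that avoid a fixed $\sigma$, factorability is decidable if and only if $\sigma$ is contained in $45312$.
\end{corollary}

\prf
The algorithm of Section 4.1 is effective over the Euclidean domain $\mathbb K[x]$. For the other $\sigma$, apply Theorem \ref{universal} with $t=x$. \qed

\smallskip
The hypothesis holds for $\mathbb K=\mathbb F_3(y)$ by a theorem of Pheidas \cite{Pheidas}. According to the recent preprint \cite{H10Q}, it also holds for $\mathbb K=\mathbb Q$.

\section*{Example}

The following integer matrix is factorable:
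$$\mat{0&0&2&1\\0&0&0&1\\3&0&1&0\\1&1&0&0}=
\mat{1&0&0&0\\0&1&0&0\\-1&1&3&0\\0&0&1&1}
\mat{0&0&1&0\\0&0&0&1\\1&0&0&0\\0&1&0&0}
\mat{1&0&1&0\\0&1&-1&0\\0&0&2&1\\0&0&0&1}.$$
The two versions of Eq.~(15) in \cite{LDU} correspond here to solving (\ref{corner}) over $\mathbb Q$ with $Y=0$ or with $X=0$. In the first case one of the products $\ell_pu_p$ has an entry $1/2$, and in the second case one has an entry $1/3$. Cancelling common factors does not change these products. The factorization above mixes the two versions by means of $1=-2+3$.

The matrix in the example of \cite{LDU} has rank profile $2413$, so Theorem \ref{linear}(a) applies. The factorization given there has common denominator $2700$. The least denominator is $2$:
$$\mat{0&2&3&0\\0&0&0&-3\\5&3&2&1\\0&-1&0&0}=
\mat{2&0&0&0\\0&1&0&0\\0&0&1&0\\-1&0&0&1}
\mat{0&\frac12&0&0\\0&0&0&1\\1&0&0&0\\0&0&\frac12&0}
\mat{5&3&2&1\\0&2&3&0\\0&0&3&0\\0&0&0&-3}.$$
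Indeed, the minors on the first two and the first three columns and their pivot rows are $-10$ and $-15$. As in Lemma \ref{basic}(b), every LEU factorization of $qA$ has $L_{44}U_{33}=\pm3q/2$, so $q$ is even.

\section*{Conclusion}

The factorization of \cite{LDU} always exists, and the form of its denominators is known in advance. Over the integers, they can be reduced to the least possible common denominator in polynomial time whenever the rank profile avoids $45312$. This includes all rank profiles that avoid $321$ and all that avoid $3412$. Unless P equals NP, no other single forbidden pattern gives a polynomial algorithm, apart from the patterns contained in $45312$.

Several neighbouring problems have been studied. Over a field, the existence of an LU factorization without permutations is decided by rank conditions \cite{OJ,Darve}. Whether the pivot positions of an integer matrix are the same modulo every prime is a tractable question that arises in persistent homology \cite{DT}. Shah and Urschel \cite{SU} proved that it is NP-complete to recognize matrices that have a row ordering with growth factor one. In our problem no ordering is chosen, and $E$ is computable in polynomial time. Theorem \ref{universal} is closest in spirit to Shitov's reduction of polynomial systems over a domain to tensor rank \cite{Shitov}. Here the factorization always exists over the field of quotients, and the equations come from integrality alone.

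Two questions remain open. We have not classified the classes defined by several forbidden patterns. We also do not know the complexity of writing a singular integer matrix as a product $LU$ of triangular integer matrices that may have zeros on the diagonal.

\end{document}
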